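\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\KK}{\mathbb K}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bchi}{\boldsymbol\chi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Repeated debiasing and the minimax rate of distributed averaging for sparse partial linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bound for averaged debiased estimators in sparse partial linear models contains a parametric and a nonparametric bias, and neither decreases when machines are added. We remove the nonparametric term for every bounded kernel. With $N$ observations and $p$ linear covariates, this raises the number of machines compatible with the centralized rate from about $N^{1/(2+\tau)}$, where $\tau$ measures the complexity of the kernel, to $\sqrt{N/\log p}/s_0$, where $s_0$ is the smaller of two sparsities. If $p$ is polynomially larger than the local sample size $n$, no average of local estimators allows more machines. We then repeat the debiasing step, which reduces the parametric bias to any order while each machine still sends one $p$-vector. For $p=O(n)$ this allows $N^{1-\tau/2}/\log N$ machines. For subpolynomial sparsity, matching lower bounds give the exact exponent of the minimax error of averaging for every polynomial dimension and every polynomial number of machines. This exponent is a staircase: ranges in which extra machines help alternate with ranges in which they do not.
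\end{abstract}

\section{Introduction}

When a data set is too large for one machine, the simplest remedy is to divide it into $m$ subsamples of size $n=N/m$, compute an estimator on each, and average the results. This takes one round of communication, and the server only has to add vectors. Averaging reduces variance and leaves bias unchanged, so its accuracy depends on how small the local bias can be made, and at what cost in variance.

We study this question for the partial linear model (PLM)
\begin{equation}\label{model}
Y_i=X_i'\bbeta^*+f^*(T_i)+\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
The observations are i.i.d., $\bbeta^*\in\RR^p$ has at most $s^*$ nonzero entries, and $f^*$ belongs to a reproducing kernel Hilbert space (RKHS). The dimension $p$ may be much larger than $n$.

On a single machine, \citet{Muller2015} obtained the Lasso rate for $\bbeta^*$, and \citet{Zhu2019} extended the debiased Lasso \citep{ZhangZhang2014,Geer2014,Javanmard2014} to the PLM. Averaging was analyzed by \citet{Lee2017} and \citet{Battey2018} for sparse linear models, by \citet{Zhang2015} for kernel ridge regression, and by \citet{Zhao2016} for the PLM in fixed dimension. \citet{Lian2019} treated the nonparametric component. Methods based on surrogate losses \citep{Wang2017,Jordan2019,Gao2023} require the server and the machines to interact, and we do not consider them.

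The closest work is \citet{Lv2022}, who average debiased versions of a doubly penalized estimator. Apart from factors involving an estimated inverse covariance matrix, their Theorem~1 (we follow the arXiv version) reads
\begin{equation}\label{old}
\|\bar\bbeta-\bbeta^*\|_\infty=O_p\Big((s^*+s_{\max})\frac{\log p}{n}+n^{-\frac{2+\tau}{2+2\tau}}+\sqrt{\frac{\log p}{N}}\Big).
\end{equation}
Here $s_{\max}$ is the row sparsity of the inverse of $\EE[\mathrm{Cov}(X|T)]$, and $\tau\in(0,1)$ is a complexity index of the kernel. We know of no better bound for averaging in this model. Because of its second term, \eqref{old} gives the centralized rate $\sqrt{\log p/N}$ for at most about $N^{1/(2+\tau)}$ machines. Its first term, which also appears for linear models, does not decrease with $m$.

Our first contribution reduces both terms. Let $s_0=\min(s^*,s_{\max})$ and $L=\log(pm)$. One debiasing step with a suitably weighted kernel smoother gives the error
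\[
s_0\,\frac{L}{n}+\sqrt{\frac LN}
\]
for every bounded kernel, without any spectral condition. With $k$ steps, the parametric bias falls to $n^{-(k+1)/2}$, up to sparsity and logarithmic factors, and the nonparametric bias is at most of order $(\log n/n)^{1/\tau}$. The price is a factor $(1+p/n)^{k-1}$ in the variance (Theorem~\ref{upper}).

Our second contribution shows that this price must be paid. Theorem~\ref{lower} gives lower bounds for the average of an \emph{arbitrary} local estimator, without moment conditions. They differ from limits for a particular local estimator \citep{Shang2017} and from bounds on the number of transmitted bits \citep{Braverman2016}. Together the two theorems identify the largest admissible number of machines (Corollary~\ref{machines}) and, for subpolynomial sparsity, the minimax exponent beyond that number (Corollary~\ref{stairs}). As far as we know, these two conclusions are new for sparse linear models as well.

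Several ingredients come from earlier work. Undersmoothing so that the bias becomes a product of two approximation errors goes back at least to \citet{Donald1994}. The smaller of two sparsities appears in \citet{Javanmard2018}. Repeated debiasing is a sample-split form of the higher-order corrections of \citet{Robins2008} and \citet{Liu2017}, and powers of $p/n$ occur in the variances of \citet{Kong2018}. Our lower bounds use a Hammersley--Chapman--Robbins inequality, as do the bias--variance bounds of \citet{Derumigny2023}. The simplest of our priors resembles the one that \citet{Cai2017} use on a single machine. The new steps are a smoother with unit diagonal, the analysis of the iteration for $p\gg n$, and priors built on paths of arbitrary length.

Section~2 constructs the estimator, and Section~3 states the main results. Section~4 describes the local estimators. Section~5 contains the proofs, Section~6 an example and Section~7 the remaining gaps. Two standard inequalities are recalled in the Appendix.

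{\bf Notations.} Throughout, $p\ge3$, $s^*\geq 1$, and
\[
s=\max(s^*,s_{\max}),\qquad \mu=\sqrt{L/n},\qquad \kappa=1+p/n .
\]
For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The coordinate vectors are $\be_j$, and $\|Z\|_{L_q}=(\EE|Z|^q)^{1/q}$. The positive constants $C,c$ may change from line to line. They depend only on the order $k$ and on the constants $C_0,\tau$ of Section~3.

\section{Background and The Proposed Estimator}

We first construct a weight matrix that nearly annihilates the RKHS, and then use it to debias a sparse pilot estimator several times.

\subsection{Reproducing kernel Hilbert space}

Let $K$ be a measurable kernel with $K(t,t)\le1$ whose RKHS $(\HK,\|\cdot\|_K)$ is separable. Consider a fold of $n_0$ observations, with design matrix $\XX$, response vector $\mathbf Y$ and kernel matrix $\KK=(K(T_i,T_{i'}))_{i,i'}$. For $h\in\HK$ write $\bh=(h(T_i))_{i\le n_0}$.

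Profiling $f$ out of a penalized least squares criterion produces the matrix $(I+\KK/(n_0\lambda))^{-1}$. A small $\lambda$ removes more of $f^*$. It also makes the diagonal of this matrix uneven, which distorts the covariance matrix of the profiled covariates when $\mathrm{Cov}(X|T)$ depends on $T$. We therefore take $\lambda$ small and then repair the diagonal. Define
\begin{equation}\label{lambda2}
\lambda_2=\min\Big\{\lambda\ge 1/N:\ \big[(I+\KK/(n_0\lambda))^{-1}\big]_{ii}\ge 2/3\ \text{ for all } i\Big\},\qquad G=\frac{\KK}{n_0\lambda_2}.
\end{equation}
Let $D$ minimize the strictly convex function $\tr D-\log\det(D+G)$ over the diagonal matrices with diagonal entries in $[1/2,1]$. This program is akin to covariance selection \citep{Dempster1972}. Put
\begin{equation}\label{moments}
W=(D+G)^{-1},\qquad \hat\Xi=\XX'W\XX/n_0,\qquad \hat u=\XX'W\mathbf Y/n_0 .
\end{equation}
Proposition~\ref{weights} shows that every diagonal entry of $W$ equals one. The matrix $W$ depends on the data only through the $T_i$, and it uses no smoothness parameter.

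\subsection{The repeatedly debiased estimator}

Fix an order $k\ge1$. Each machine splits its data into folds $a=0,\dots,k$ of size $n_0=\lfloor n/(k+1)\rfloor$, and computes $(\hat\Xi_a,\hat u_a)$ on fold $a$ by \eqref{moments}. On fold $0$ it solves the programs of \citet{Candes2007} and \citet{Cai2011}:
\begin{equation}\label{pilots}
\begin{aligned}
\hat\bbeta&\in\arg\min\{\|b\|_1:\ \|\hat u_0-\hat\Xi_0b\|_\infty\le\lambda_1\},\\
\hat\theta_j&\in\arg\min\{\|\theta\|_1:\ \|\be_j-\hat\Xi_0\theta\|_\infty\le\lambda_1\},\qquad j=1,\dots,p.
\end{aligned}
\end{equation}
An infeasible program returns zero. Let $\hat\Theta$ have rows $\hat\theta_j'$. Following \citet{Yuan2010}, let $\tilde\Theta$ be a symmetric matrix nearest to $\hat\Theta$ in the maximal $\ell_1$-norm of the rows.

Set $\Theta_a=\tilde\Theta$ for $a<k$, and $\Theta_k=\hat\Theta$. Starting from $b_0=\hat\bbeta$, the machine debiases once on each remaining fold:
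\begin{equation}\label{iterate}
b_a=b_{a-1}+\Theta_a(\hat u_a-\hat\Xi_ab_{a-1}),\qquad a=1,\dots,k.
\end{equation}
The vector $b_k$ involves a product of random matrices and may have heavy tails. As in robust mean estimation \citep{Catoni2012}, we truncate it, here around the one-step estimator $b^\circ=\hat\bbeta+\hat\Theta(\hat u_1-\hat\Xi_1\hat\bbeta)$. Let $[\,\cdot\,]_M$ clip each coordinate to $[-M,M]$. Machine $l$ sends $\check\bbeta^{(l)}$ and the server returns $\bar\bbeta_k$, where
\begin{equation}\label{average}
\check\bbeta^{(l)}=b^\circ+[\,b_k-b^\circ]_M,\qquad M=\sqrt{\frac{m\kappa^{k-1}}{nL}},\qquad \bar\bbeta_k=\frac1m\sum_{l=1}^m\check\bbeta^{(l)} .
\end{equation}
For $k=1$ the message is simply $b^\circ$. Apart from the monotone search \eqref{lambda2}, all optimization problems above are convex.

\section{Theoretical Results}

Write $g(T)=\EE[X|T]$, $U=X-g(T)$, $\Xi=\EE[UU']$ and $\Theta=\Xi^{-1}$, with rows $\theta_j'$. Fix a constant $C_0\ge6$.

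\medskip
{\bf Assumption A} (Model). The vector $\bbeta^*$ has at most $s^*$ nonzero entries, $\|f^*\|_K\le C_0$, and $\EE[e^{t\epsilon}|X,T]\le e^{C_0t^2}$ for all $t\in\RR$.

{\bf Assumption B} (Covariates). For all $j$, $t\in\RR$ and $v\in\RR^p$,
\[
\EE[e^{tU_j}|T]\le e^{C_0t^2},\qquad \EE[(1+U_j^2)(v'U)^2]\le C_0\|v\|_2^2 .
\]

{\bf Assumption C} (Dependence on $T$). We have $\lambda_{\min}(\Xi)\ge1/C_0$, and $\|v'g\|_K\le C_0\|v\|_2$ for all $v\in\RR^p$.

{\bf Assumption D} (Sup-norm inequality). For some $\tau\in(0,1]$ and all $h\in\HK$,
\[
\|h(T)\|_{L_\infty}\le C_0\|h(T)\|_{L_2}^{1-\tau}\|h\|_K^{\tau}.
\]

{\bf Assumption E} (Sparse inverse). Each $\theta_j$ has at most $s_{\max}$ nonzero entries.
\medskip

The labels match those of \citet{Lv2022}. Assumption~B covers their bounded covariates, and also Gaussian covariates. They state Assumption~C for the projection of $X$ on $\HK$, which equals $g$ when $\HK$ is dense in $L_2$, as it is in their setting. Assumption~D is the second half of theirs, and with $\tau=1$ it holds for every kernel. A Sobolev space of order $r>1/2$ on $[0,1]$ has $\tau=1/(2r)$ if $T$ has a density bounded away from zero. Their Assumption~E postulates convergence rates for random matrices, and we keep only the underlying sparsity.

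\begin{thm}\label{upper}
Fix $k\ge1$. There are constants $A,c_0,C>0$ with the following property. Suppose that Assumptions A--E hold, $s\mu\le c_0$ and $\lambda_1=A\mu$. If $k\ge2$, suppose also that $sL\le\sqrt n$. Then, with probability at least $1-(pm)^{-3}$,
\begin{equation}\label{main}
\|\bar\bbeta_k-\bbeta^*\|_\infty\le C\Big\{B_k+\omega_n+\Big(1+\frac pn\Big)^{\frac{k-1}2}\sqrt{\frac LN}\Big\},
\end{equation}
where $\omega_n=\min\{1/n,(\log n/n)^{1/\tau}\}$ and
\[
B_1=s_0\,\frac Ln,\qquad B_k=\sqrt{s^*s_{\max}}\,\frac Ln\,\Big(s_{\max}\sqrt{\frac Ln}\Big)^{k-1}\quad(k\ge2).
\]
In particular, $\|\bar\bbeta_1-\bbeta^*\|_\infty\le C(s_0L/n+\sqrt{L/N})$ with the same probability, without Assumption~D.
\end{thm}

The estimator needs no knowledge of $s^*$, $s_{\max}$ or $\tau$, since $A$ depends only on $C_0$ and $k$. If $m$ is at most polynomial in $p$, then $L\asymp\log p$. The case $k=1$ then deletes the second term of \eqref{old} and replaces the sum of the sparsities by their minimum. The condition $s\mu\le c_0$ costs little: when it fails, the first term of \eqref{old} is at least of order $\sqrt{\log p/n}$, so that \eqref{old} shows no gain from using several machines.

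We turn to lower bounds. An \emph{averaging estimator} has the form $m^{-1}\sum_l\phi(\mathcal D_l)$, where $\mathcal D_l$ is the $l$-th subsample and $\phi$ is any measurable map into $\RR^p$. The map may depend on $m$, $n$, $p$, the kernel and all constants in the assumptions. For a given kernel, let $\mathcal R$ be the infimum of those $R>0$ for which some averaging estimator has $\ell_\infty$-error at most $R$, with probability at least $0.9$, under every law satisfying Assumptions A--E. Theorem~\ref{upper} bounds $\mathcal R$ from above.

Let $K_{\rm lin}(t,t')=\langle t,t'\rangle$ on the unit ball of $\ell_2$. Replacing $T$ by $K(\cdot,T)$ turns any kernel into $K_{\rm lin}$, so $K_{\rm lin}$ represents the worst case over kernels.

\begin{thm}\label{lower}
Fix $k\ge1$ and suppose that $s\mu\le c_0$, where $c_0$ is a sufficiently small constant.
\begin{enumerate}
\item[(i)] For every kernel, $\mathcal R\ge c\sqrt{\log p/N}$.
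\item[(ii)] For every kernel, if $p\ge n$, $s_0\ge k+1$ and $1\le x\le1+\frac13\log(p/n)$, then
\[
\mathcal R\ge c\min\Big\{\Big(\frac{xs_0}{n}\Big)^{\frac{k+1}2},\ \frac1{\sqrt N}\Big(\frac{p}{ne^{x}}\Big)^{\frac k2}\Big\}.
\]
\item[(iii)] For $K_{\rm lin}$, $k\ge2$ and every integer $r\ge Cn$,
\[
\mathcal R\ge c\min\Big\{r^{-1/\tau},\ \frac1{\sqrt N}\Big(\frac rn\Big)^{\frac k2}\Big\}.
\]
\end{enumerate}
\end{thm}

Up to sparsity and logarithmic factors, part~(ii) says that an averaging estimator suffers either the bias of $\bar\bbeta_k$ or the variance of $\bar\bbeta_{k+1}$. In the two corollaries below, $n\to\infty$ and $s\mu\to0$, while $C_0$, $\tau$ and $\varepsilon>0$ stay fixed.

\begin{cor}\label{machines}
(i) Let $n\le p^{1-\varepsilon}$ and $s_0\ge2$. For every kernel,
\[
\mathcal R=O\Big(\sqrt{\frac{\log p}{N}}\Big)\qquad\text{if and only if}\qquad m=O\Big(\frac1{s_0}\sqrt{\frac N{\log p}}\Big).
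\]
If also $ms_0^2\le p^{1-\varepsilon}$, then $\mathcal R\asymp s_0\log p/n+\sqrt{\log p/N}$. Both upper bounds are attained by $\bar\bbeta_1$.

(ii) Let $p=O(n)$ and $s\le n^{1/2-\varepsilon}$. For a fixed $k>1/(\varepsilon\tau)$, we have $\|\bar\bbeta_k-\bbeta^*\|_\infty=O_p(\sqrt{L/N})$ whenever $m\le N^{1-\tau/2}/\log N$. For $K_{\rm lin}$, no averaging estimator has this rate when $m\asymp N^{\gamma}$ with $1-\tau/2<\gamma<1$.
\end{cor}

Thus, in high dimensions, the smoothness of $f^*$ has no influence on how finely the data may be divided. The next result describes the error for all polynomial $m$.

\begin{cor}\label{stairs}
Let $p=n^{\alpha+o(1)}$ and $m=n^{\nu+o(1)}$ with $\alpha>0$ and $\nu\ge0$. Let $s=n^{o(1)}$ and $s_0\to\infty$. Put $\bar\alpha=\max(\alpha,1)$ and write $\nu=j\bar\alpha+t$, where $j\ge0$ is an integer and $0\le t<\bar\alpha$. Then, for $K_{\rm lin}$,
\begin{equation}\label{exponent}
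\mathcal R=n^{-\vartheta+o(1)},\qquad \vartheta=\min\Big\{\frac{1+j+\min(t,1)}2,\ \frac1\tau\Big\},
\end{equation}
and $\bar\bbeta_{j+1}$ attains this rate. The same holds for every kernel when the minimum is attained by its first entry.
\end{cor}

For $\alpha>1$, increasing $m$ from $1$ to $n$ reduces the error by a factor $\sqrt n$. Increasing it further from $n$ to $p$ leaves the exponent unchanged. This pattern repeats each time $m$ is multiplied by $p$, until the error reaches $n^{-1/\tau}$.

\section{Estimation on Local Estimators}

This section describes one machine. Assumptions A--E and the condition $s\mu\le c_0\le1$ are in force, with $c_0$ small enough that $n_0\ge3$. We begin with the weight matrix. Let $\bar\lambda=\EE\lambda_2$.

\begin{prop}\label{weights}
(i) For all values of the $T_i$, we have $\lambda_2\le2/n_0$, $0\prec W\preceq2I$, $W_{ii}=1$ for every $i$, and $\bh'W\bh\le n_0\lambda_2\|h\|_K^2$ for every $h\in\HK$.

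(ii) $\bar\lambda\le C\omega_n+1/N$.
\end{prop}

As a result, $\hat\Xi$ and $\zeta=\hat u-\hat\Xi\bbeta^*$ behave like the Gram matrix and the score of a linear model with covariates $U$.

\begin{prop}\label{fold}
For deterministic $w\in\RR^p$ and $t\in\RR$, let $Z=\hat\Xi w+t\zeta$. The constants below do not depend on $c_0$.

(i) $\|\EE\hat\Xi-\Xi\|_2+\|\EE\zeta\|_2\le C\bar\lambda$.

(ii) For all $v\in\RR^p$, $\Var(v'Z)\le C\|v\|_2^2(\|w\|_1+|t|)^2/n$ and $\EE\|\hat\Xi v\|_2^2\le C\kappa\|v\|_2^2$.

(iii) Let $Z_1,\dots,Z_{m'}$ come from independent folds, with $\|w_l\|_1+|t_l|\le1$. If $\|v_l\|_2\le1$, $\|v_l\|_1\le\sqrt s$ and $q=2L$, then
\[
\Big\|\frac1{m'}\sum_{l=1}^{m'}v_l'(Z_l-\EE Z_l)\Big\|_{L_q}\le C\sqrt{\frac L{m'n}} .
\]
\end{prop}

\begin{prop}\label{pilot}
For $A$ large enough and then $c_0$ small enough, there is an event $\mathcal E$, determined by the folds numbered $0$, with probability at least $1-(pm)^{-3}/2$, on which every machine satisfies
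\[
\|\hat\bbeta-\bbeta^*\|_2\le C\sqrt{s^*}\mu,\qquad\|\hat\bbeta-\bbeta^*\|_1\le Cs^*\mu,\qquad\|\Xi(\hat\bbeta-\bbeta^*)\|_\infty\le C\mu .
\]
On $\mathcal E$ the same bounds hold for each $\hat\theta_j-\theta_j$, with $s_{\max}$ in place of $s^*$, and $\|\tilde\Theta-\Theta\|_2\le Cs_{\max}\mu$.
\end{prop}

Let $\EE_0$ denote conditional expectation given the folds numbered $0$. The following bias--variance trade-off is the core of Theorem~\ref{upper}.

\begin{thm}\label{local}
On $\mathcal E$, we have $\|\EE_0b_k-\bbeta^*\|_\infty\le C(B_k+\bar\lambda)$. If also $sL\le\sqrt n$, then for every $j$,
\[
\EE_0(b_{k,j}-\beta^*_j)^2\le C\kappa^{k-1}/n,\qquad \EE_0(b^\circ_j-\beta_j^*)^2\le C/n .
\]
\end{thm}

\section{Proofs}

We prove the local results first, then Theorem~\ref{upper}, and finally the lower bounds and the corollaries.

\subsection{The Weight Matrix and the Local Moments}

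\begin{proof}[Proof of Proposition~\ref{weights}]
(i) The matrix in \eqref{lambda2} is continuous and nondecreasing in $\lambda$. A positive definite matrix $S$ satisfies $(S^{-1})_{ii}\ge1/S_{ii}$. Since $\KK_{ii}\le1$, the value $\lambda=2/n_0$ is feasible in \eqref{lambda2}.

By the Schur complement formula, $1/[(D+G)^{-1}]_{ii}=D_{ii}+\ell_i(D)$, where
\[
\ell_i(D)=G_{ii}-G_{i,-i}(D_{-i,-i}+G_{-i,-i})^{-1}G_{-i,i}.
\]
This quantity is nonnegative, nondecreasing in $D$, and free of $D_{ii}$. By \eqref{lambda2}, $\ell_i(I)\le1/2$, so $0\le\ell_i(D)\le1/2$ for all admissible $D$. The partial derivative of the objective in $D_{ii}$ is $1-1/(D_{ii}+\ell_i(D))$. It vanishes at $1-\ell_i(D)$, which lies in $[1/2,1]$. Hence the minimizer has $D_{ii}=1-\ell_i(D)$, that is, $W_{ii}=1$.

Next, $W\preceq D^{-1}\preceq2I$. The reproducing property and the Cauchy--Schwarz inequality give $\bh\bh'\preceq\|h\|_K^2\KK\preceq n_0\lambda_2\|h\|_K^2W^{-1}$. Multiplying by $W^{1/2}$ on both sides proves the last claim.

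(ii) Let $\lambda=(C_1\log n_0/n_0)^{1/\tau}$ with a large constant $C_1$. Equip $\HK$ with the Hilbert norm $\|h\|_*^2=\EE h(T)^2+\lambda\|h\|_K^2$. By Assumption~D and separability, almost surely
\[
h(T)^2\le H^2\|h\|_*^2\quad\text{for all }h\in\HK,\qquad H^2=C_0^2\lambda^{-\tau}=\frac{C_0^2n_0}{C_1\log n_0}.
\]
Apply Lemma~\ref{oliveira} of the Appendix to the representers of $h\mapsto h(T_i)$ in this norm. With probability at least $1-4n_0^2e^{-cn_0/H^2}\ge1-n_0^{-1/\tau}$,
\[
\frac1{n_0}\sum_ih(T_i)^2+\lambda\|h\|_K^2\ge\frac12\|h\|_*^2\qquad\text{for all }h\in\HK .
\]
On this event, for every $i$,
\begin{align*}
1-\big[(I+\KK/(n_0\lambda))^{-1}\big]_{ii}&=\big[\KK(\KK+n_0\lambda I)^{-1}\big]_{ii}\\
&=\sup_{h\ne0}\frac{h(T_i)^2}{\sum_{i'}h(T_{i'})^2+n_0\lambda\|h\|_K^2}\le\frac{2H^2}{n_0}\le\frac13 ,
\end{align*}
so $\lambda_2\le\max(\lambda,1/N)$. Since always $\lambda_2\le2/n_0$, the claim follows.
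\end{proof}

\begin{proof}[Proof of Proposition~\ref{fold}]
By homogeneity, assume $\|v\|_2\le1$ and $\|w\|_1+|t|\le1$. With $i$ indexing observations, put $\xi_i=v'U_i$, $\chi_i=w'U_i+t\epsilon_i$, $h=v'g$ and $\tilde h=w'g+tf^*$. Then
\begin{equation}\label{five}
n_0\,v'Z=\sum_i\xi_i\chi_i+\sum_{i\ne i'}W_{ii'}\xi_i\chi_{i'}+\bxi'W\tilde\bh+\bh'W\bchi+\bh'W\tilde\bh=:\Phi_1+\dots+\Phi_5 ,
\end{equation}
where we used $W_{ii}=1$. Given the $T_i$, the pairs $(\xi_i,\chi_i)$ are independent and centered. By H\"older's inequality, $\chi_i$ and $\xi_i$ are conditionally sub-Gaussian with variance proxies $C$ and $C\|v\|_1^2$. Assumptions A and B and Minkowski's inequality give $\EE\xi_i^2\le C$ and $\EE\xi_i^2\chi_i^2\le C$. Since $\|h\|_K+\|\tilde h\|_K\le C$, Proposition~\ref{weights} yields
\begin{equation}\label{small}
\|W\bh\|_2+\|W\tilde\bh\|_2\le C,\qquad|\Phi_5|\le Cn_0\lambda_2\le C .
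\end{equation}

(i) We have $\EE\Phi_1=n_0v'\Xi w$, and $\Phi_2,\Phi_3,\Phi_4$ have mean zero. Moreover,
\[
|\EE\Phi_5|\le n_0\bar\lambda\|h\|_K\|\tilde h\|_K\le Cn_0\bar\lambda\|v\|_2(\|w\|_2+|t|).
\]
Taking $t=0$, and then $w=0$, proves (i).

(ii) We decouple $\Phi_2$. If $J$ is a uniformly random subset of the indices, then
\[
\Phi_2=4\,\EE_J\sum_{i\in J,\ i'\notin J}W_{ii'}\xi_i\chi_{i'} .
\]
Given $J$, all $T_i$ and $(\xi_i)_{i\in J}$, the inner sum is sub-Gaussian with variance proxy $C\|\bxi_J\|_2^2$, because $\|W\|_2\le2$. Therefore
\begin{equation}\label{decouple}
\|\Phi_2\|_{L_q}\le C\sqrt q\,\big\|\,\|\bxi\|_2\big\|_{L_q},\qquad q\ge2 .
\end{equation}
We have $\EE\|\bxi\|_2^2+\EE\|\bchi\|_2^2\le Cn_0$. By independence for $\Phi_1$, by \eqref{decouple} for $\Phi_2$, and by \eqref{small} for the rest, each term of \eqref{five} has variance at most $Cn_0$. This proves the first bound. The second follows from (i) and
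\[
\EE\|\hat\Xi v\|_2^2=\|\EE\hat\Xi v\|_2^2+\sum_{j=1}^p\Var(v'\hat\Xi\be_j).
\]

(iii) Stack the folds. Then \eqref{five} and \eqref{decouple} hold with $N'=m'n_0$ observations and a block-diagonal $W$. We show that each centered term has $L_q$-norm at most $C\sqrt{N'q}$. Note that $s\mu\le1$ implies $s\sqrt q\le C\sqrt{N'}$.

For integers $r\ge3$, the Cauchy--Schwarz inequality gives
\[
\EE|\xi_i\chi_i|^r\le\|\xi_i\chi_i\|_{L_2}\|\xi_i\chi_i\|_{L_{2r-2}}^{r-1}\le C(C\sqrt s\,r)^{r-1}\le r!\,(Cs)^{r-2}.
\]
By Lemma~\ref{bernstein}, $\|\Phi_1-\EE\Phi_1\|_{L_q}\le C(\sqrt{N'q}+sq)\le C\sqrt{N'q}$. Since $\EE\xi_i^{2r}\le r!(Cs)^r$, the same lemma gives
\[
\Big\|\sum_i\xi_i^2\Big\|_{L_q}\le CN'+Cs(\sqrt{N'q}+q)\le CN' ,
\]
and \eqref{decouple} then bounds $\Phi_2$. Now apply \eqref{small} in each block. Given the $T_i$, the terms $\Phi_3$ and $\Phi_4$ are sub-Gaussian with variance proxy $Csm'\le CN'$. The term $\Phi_5$ is a sum of $m'$ independent bounded variables, so Hoeffding's inequality applies to it.
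\end{proof}

\subsection{Bias and Variance of the Local Estimators}

\begin{proof}[Proof of Proposition~\ref{pilot}]
Let $\mathcal E$ be the event that, on every machine,
\[
\|\hat\Xi_0-\Xi\|_{\max}\le\lambda_1,\qquad\|\zeta_0\|_\infty\le\lambda_1,\qquad\max_j\|\hat\Xi_0\theta_j-\be_j\|_\infty\le\lambda_1 .
\]
These conditions involve at most $3mp^2$ scalar variables. We have $\|\theta_j\|_2\le C_0$, $\|\theta_j\|_1\le C_0\sqrt s$ and $\bar\lambda\le2/n_0$. By Proposition~\ref{fold}(i), and (iii) with $m'=1$, each variable has $L_{2L}$-norm at most $C\mu$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le3mp^2(C/A)^{2L}\le(pm)^{-3}/2$ for large $A$.

On $\mathcal E$, the target of each program in \eqref{pilots} is feasible. Let $d\le s$ bound its sparsity, and let $z$ be the solution minus the target. Minimality of the $\ell_1$-norm gives $\|z\|_1\le2\sqrt d\|z\|_2$. Feasibility gives $\|\Xi z\|_\infty\le2\lambda_1+\lambda_1\|z\|_1$. Hence
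\[
\|z\|_2^2/C_0\le z'\Xi z\le4\lambda_1\sqrt d\|z\|_2+4\lambda_1d\|z\|_2^2 .
\]
If $c_0\le1/(8AC_0)$, we obtain $\|z\|_2\le8C_0\lambda_1\sqrt d$, then $\|z\|_1\le16C_0\lambda_1d\le2$, and then $\|\Xi z\|_\infty\le4\lambda_1$.

Since $\Theta$ is symmetric, every row of $\tilde\Theta-\Theta$ has $\ell_1$-norm at most $2\max_j\|\hat\theta_j-\theta_j\|_1$. The spectral norm of a symmetric matrix is at most the largest $\ell_1$-norm of its rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
On $\mathcal E$ we have $\|\tilde\Theta\|_2\le C$, $\|\hat\theta_j\|_2\le C$ and $\|\hat\theta_j\|_1\le C\sqrt s$. The errors $\delta_a=b_a-\bbeta^*$ satisfy
\begin{equation}\label{recursion}
\delta_a=(I-\Theta_a\hat\Xi_a)\delta_{a-1}+\Theta_a\zeta_a ,
\end{equation}
and fold $a$ is independent of $\delta_{a-1}$ and the pilots.

\emph{Bias.} The means $\bar\delta_a=\EE_0\delta_a$ satisfy
\[
\bar\delta_a=(\Theta-\Theta_a)\Xi\bar\delta_{a-1}+\Theta_a\{\EE\zeta-(\EE\hat\Xi-\Xi)\bar\delta_{a-1}\}.
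\]
Propositions \ref{fold}(i) and \ref{pilot} and induction give, for $a<k$,
\[
\|\bar\delta_a\|_2\le C\{\sqrt{s^*}\mu(s_{\max}\mu)^a+\bar\lambda\}\le C .
\]
At the last step,
\[
|\bar\delta_{k,j}|\le|(\theta_j-\hat\theta_j)'\Xi\bar\delta_{k-1}|+C\bar\lambda .
\]
For $k\ge2$, the Cauchy--Schwarz inequality bounds the right side by $C(B_k+\bar\lambda)$. For $k=1$, its first term is at most
\[
\min\big\{\|\theta_j-\hat\theta_j\|_1\|\Xi\delta_0\|_\infty,\ \|\Xi(\theta_j-\hat\theta_j)\|_\infty\|\delta_0\|_1\big\}\le CB_1 .
\]

\emph{Second moment.} Write $\delta_a=x_a+y_a$. Here $x_0=\delta_0$ and $x_a=(I-\Theta_a\hat\Xi_a)x_{a-1}$, while $y_a$ solves \eqref{recursion} with $y_0=0$.

Applying Proposition~\ref{fold}(ii) $k-1$ times gives $\EE_0\|x_{k-1}\|_2^2\le C\kappa^{k-1}s\mu^2$. For fixed $v$, the variable $v'(\be_j-\hat\Xi_k\hat\theta_j)$ has conditional mean at most $C\sqrt s\mu\|v\|_2$ in absolute value, and conditional variance at most $Cs\|v\|_2^2/n$. Taking $v=x_{k-1}$, we get
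\[
\EE_0x_{k,j}^2\le C\kappa^{k-1}s^2\mu^4\le C\kappa^{k-1}/n ,
\]
because $sL\le\sqrt n$.

For the other part, we claim that $\EE_0(v'y_a)^2\le C\kappa^{a-1}\|v\|_2^2/n$, for all $v$ if $1\le a<k$, and for $v=\be_j$ if $a=k$. In both cases $\|\Theta_a'v\|_2\le C\|v\|_2$, and
\[
v'y_a=(v-\hat\Xi_a\Theta_a'v)'y_{a-1}+(\Theta_a'v)'\zeta_a .
\]
By Proposition~\ref{fold}, the last term has second moment at most $C\|v\|_2^2/n$. The first term vanishes if $a=1$. If $a\ge2$, condition on fold $a$ and use the induction hypothesis. This bounds the second moment of the first term by
\[
C\kappa^{a-2}n^{-1}\,\EE_0\|v-\hat\Xi_a\Theta_a'v\|_2^2\le C\kappa^{a-1}\|v\|_2^2/n .
\]
The bound for $b_k$ follows. The same argument with a single step applies to $b^\circ$.
\end{proof}

\subsection{Proof for the Averaging Estimator}

\begin{proof}[Proof of Theorem~\ref{upper}]
Condition on the folds numbered $0$, assume that $\mathcal E$ holds, and fix $j$. Let $V=\kappa^{k-1}/n$ and $q=2L$. Let $O_l$ and $F_l$ be the $j$-th coordinates of $b^\circ$ and $b_k-b^\circ$ on machine $l$. Then $\bar\beta_{k,j}-\beta_j^*=\Omega_1+\Omega_2+\Omega_3$, where
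\begin{gather*}
\Omega_1=\frac1m\sum_l\{\EE_0(O_l+F_l)-\beta^*_j\},\qquad
\Omega_2=\frac1m\sum_l(O_l-\EE_0O_l),\\
\Omega_3=\frac1m\sum_l([F_l]_M-\EE_0F_l).
\end{gather*}
Theorem~\ref{local} and Proposition~\ref{weights} give $|\Omega_1|\le C(B_k+\omega_n+1/N)$.

On each machine $O_l=\hat\beta_j+\hat\theta_j'(\zeta_1-\hat\Xi_1\delta_0)$, with $\|\delta_0\|_1\le C$. Proposition~\ref{fold}(iii) with $m'=m$ therefore bounds the conditional $L_q$-norm of $\Omega_2$ by $C\sqrt{L/N}$.

If $k=1$, then $\Omega_3=0$. Otherwise $\EE_0F_l^2\le CV$ by Theorem~\ref{local}, so clipping changes the mean of $F_l$ by at most $CV/M$. By Lemma~\ref{bernstein}, the conditional $L_q$-norm of $\Omega_3$ is at most
\[
C\Big(\sqrt{\frac{VL}m}+\frac{ML}m+\frac VM\Big)=3C\sqrt{\frac{VL}{m}}=3C\kappa^{\frac{k-1}2}\sqrt{\frac LN}.
\]
By Markov's inequality and a union bound over $j$, \eqref{main} fails with conditional probability at most $(pm)^{-3}/2$ when its constant is large enough. The last statement of the theorem follows by taking $\tau=1$, since $\omega_n\le B_1$.
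\end{proof}

\subsection{Proofs of the Lower Bounds}

The first lemma reduces the problem to one machine. It uses characteristic functions, so that $\phi$ need not have any moments.

\begin{lem}\label{reduction}
Let $P_0$ be a law of one observation from \eqref{model}. Let $\pi_+$ and $\pi_-$ be finitely supported priors on such laws, with $\beta_1^*=\gamma$ and $\beta_1^*=-\gamma$ respectively. Put $Q_\pm=\int P^{\otimes n}d\pi_\pm(P)$, and suppose that
\[
\Delta^2:=\int\Big(\frac{dQ_+}{dP_0^{\otimes n}}-\frac{dQ_-}{dP_0^{\otimes n}}\Big)^2dP_0^{\otimes n}<1 .
\]
Suppose that an averaging estimator has error at most $R>0$, with probability at least $7/8$, under $P_0$ and under each law in the two supports. Then
\[
R\ge\frac{|\gamma|}{20(1+\sqrt m\Delta)} .
\]
\end{lem}

\begin{proof}
For each of these laws, let $\varphi_P(t)=\EE_P\exp(\mathrm it\phi_1/m)$, where $\phi_1$ is the first coordinate of the local estimator. For $0\le t\le t_0=1/(20R)$,
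\[
|\varphi_P(t)^me^{-\mathrm it\beta_1^*}-1|\le tR+2/8\le0.3 .
\]
The principal logarithm $z(t)$ of $\varphi_P(t)^me^{-\mathrm it\beta_1^*}$ thus satisfies $|z(t)|\le1/2$ and $\mathrm{Re}\,z(t)\le0$. By continuity from $t=0$, we have $\varphi_P(t)=\exp\{(\mathrm it\beta_1^*+z(t))/m\}$. Hence
\[
|\varphi_P(t)-e^{\mathrm it\beta_1^*/m}|\le\frac1{2m},\qquad1-|\varphi_P(t)|^2\le\frac1m .
\]
The second quantity is the variance of $\exp(\mathrm it\phi_1/m)$. The Cauchy--Schwarz inequality under $P_0^{\otimes n}$ gives $|\int\varphi_Pd\pi_+-\int\varphi_Pd\pi_-|\le\Delta/\sqrt m$. Consequently
\[
2|\sin(t\gamma/m)|\le1/m+\Delta/\sqrt m<2,\qquad0\le t\le t_0 .
\]
This forces $t_0|\gamma|/m<\pi/2$. Since $2\sin y\ge y$ on $[0,\pi/2]$, we obtain $t_0|\gamma|\le1+\sqrt m\Delta$.
\end{proof}

We now construct the priors. They connect the first covariate to the response by a path through $k$ hidden directions.

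Split the coordinates of a Euclidean space into blocks $0,\dots,k+1$, the first and the last being single coordinates. Let $v_0$ be $\sigma$ times the first coordinate vector, where $\sigma=\pm1$, and let $v_{k+1}$ be the last coordinate vector. Let $v_1,\dots,v_k$ be independent, symmetric, finitely valued random unit vectors, with $v_i$ supported on block $i$. For positive weights with $\sum_{i=0}^k\eta_i^2\le1/8$, define
\begin{equation}\label{path}
E=\sum_{i=0}^k\eta_i(v_iv_{i+1}'+v_{i+1}v_i')=\mathbf VJ\mathbf V' .
\end{equation}
Here $\mathbf V=(v_0,\dots,v_{k+1})$ has orthonormal columns, and $J$ is the weighted adjacency matrix of a path. The Frobenius norm of $J$ is at most $1/2$, so $\|E\|_2\le1/2$. Let $\pi_\sigma$ be the distribution of the random law $N(0,I+E)$, and let $P_0=N(0,I)$.

\begin{lem}\label{paths}
(i) In the regression of the last coordinate on the others, the coefficient vector lies in the span of $v_0,\dots,v_k$ and has norm at most $2\eta_k$. Its first entry is $\sigma\gamma$, where $\gamma$ is nonrandom and $|\gamma|\ge\eta_0\cdots\eta_k$.

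(ii) For $1\le i\le k$ let $\rho_i=v_i'\tilde v_i$, where $\tilde v_i$ is an independent copy of $v_i$, and let $|\rho_0|=\rho_{k+1}=1$. There is $C_1\ge1$, depending only on $k$, such that
\[
\Delta^2\le C\prod_{i=0}^k(n\eta_i^2)\cdot\EE\Big[\rho_1^2\cdots\rho_k^2\,\exp\Big(C_1n\sum_{i=0}^k\eta_i^2|\rho_i\rho_{i+1}|\Big)\Big].
\]
\end{lem}

\begin{proof}
(i) Let $S$ be the submatrix of $I+J$ with indices $0,\dots,k$. In the basis $v_0,\dots,v_k$, the coefficient vector is $\eta_k$ times the last column of $S^{-1}$. Since $S$ is tridiagonal, $(S^{-1})_{0k}=(-1)^k\eta_0\cdots\eta_{k-1}/\det S$. Finally, $\|S^{-1}\|_2\le2$, and $0<\det S\le1$ by Hadamard's inequality.

(ii) Let $\sigma,\tilde\sigma$ be independent uniform signs, put $\rho_0=\sigma\tilde\sigma$, and build $\tilde E$ from $\tilde\sigma$ and the $\tilde v_i$. By a Gaussian integral, the likelihood ratios of $N(0,I+E)^{\otimes n}$ and $N(0,I+\tilde E)^{\otimes n}$ have inner product $F=\det(I-E\tilde E)^{-n/2}$ in $L_2(P_0^{\otimes n})$. Thus $\Delta^2=4\EE[\rho_0F]$. With $\Lambda=\mathbf V'\tilde{\mathbf V}=\mathrm{diag}(\rho_0,\dots,\rho_{k+1})$,
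\[
F=\exp\Big\{\frac n2\sum_{t\ge1}\frac{\tr[(J\Lambda)^{2t}]}{t}\Big\}.
\]
The trace is a sum over the closed walks of length $2t$ on the path, of which there are at most $(k+2)4^t$. A closed walk crosses each edge equally often in both directions. It therefore contributes a monomial of degree $t$ in the variables $z_i=\eta_i^2\rho_i\rho_{i+1}$, $0\le i\le k$. Every such monomial has coefficient at least one in $(z_0+\dots+z_k)^t$. It follows that $F=\sum_{\mathbf a}c_{\mathbf a}z_0^{a_0}\cdots z_k^{a_k}$, where the $c_{\mathbf a}$ are nonnegative and at most the corresponding coefficients of
\[
\Psi(z_0+\dots+z_k),\qquad\Psi(y)=(1-4y)^{-n(k+2)/2}.
\]
The series converges absolutely, because $\sum_i|z_i|\le1/8$.

The variables $\rho_0,\dots,\rho_k$ are independent and symmetric. Hence $\EE[\rho_0z_0^{a_0}\cdots z_k^{a_k}]=0$ unless $a_0$ is odd and $a_{i-1}+a_i$ is even for $1\le i\le k$. In the remaining monomials every $a_i$ is odd, and in particular positive. The operator $\prod_iz_i\,\partial/\partial z_i$ multiplies such a monomial by $\prod_ia_i\ge1$. Therefore
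\[
\Delta^2\le4\,\EE\Big[|z_0\cdots z_k|\ \Psi^{(k+1)}\Big(\sum_i|z_i|\Big)\Big].
\]
For $0\le y\le1/8$ we have $\Psi^{(k+1)}(y)\le Cn^{k+1}e^{C_1ny}$. Also $|z_0\cdots z_k|=\eta_0^2\cdots\eta_k^2\,\rho_1^2\cdots\rho_k^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
In (i) and (ii) we take $f^*=0$ and let $T$ be independent of $(X,Y)$, with any fixed law that satisfies Assumption~D. A point mass is always such a law.

(i) Let $X$ and $\epsilon$ be independent and standard normal. Consider the $p$ hypotheses $\bbeta^*=\gamma\be_j$, with $\gamma^2=\log p/(4N)$. Their pairwise Kullback--Leibler divergences equal $N\gamma^2$. By Fano's inequality, any test errs under some hypothesis with probability at least $3/4-\log2/\log p>0.1$. Hence $\mathcal R\ge\gamma/2$.

(ii) Let $r=\lfloor(s_0-1)/k\rfloor$ and $u=\lfloor(p-1)/(kr)\rfloor$, so that $r\asymp s_0$ and $ru\asymp p$. Each of the blocks $1,\dots,k$ consists of $r$ groups of $u$ coordinates. Independently in each group, $v_i$ has one nonzero entry $\pm r^{-1/2}$, with uniform position and sign. Take all weights equal to $\eta$, where $\eta^2=xr/(2C_1n)$. The hypotheses imply $x\le 2L$, and
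\begin{equation}\label{room}
\eta^2\le c_0^2,\qquad s^2e^{3x}/p\le e^3c_0^2 .
\end{equation}
In particular, the weights are admissible for small $c_0$.

Let $Y$ be the last coordinate. Let $X$ consist of the other coordinates, padded to length $p$ by independent standard normal variables. By Lemma~\ref{paths}(i), $\bbeta^*$ is supported on at most $1+kr\le s_0$ coordinates. The matrix $\Xi$ differs from the identity only in a principal submatrix of that size, and so does $\Theta$. The eigenvalues of $\Xi$ lie in $[1/2,3/2]$, and the noise is normal with variance at most one. Thus $P_0$ and all laws in the two supports satisfy Assumptions A--E.

The variable $S_i=r\rho_i$ is a sum of $r$ independent variables, each equal to $1$ or $-1$ with probability $1/(2u)$ apiece, and to zero otherwise. Its moment generating function is $\psi(x)=\{1+(\cosh x-1)/u\}^r$. By \eqref{room}, $y:=(r/u)\sinh^2x\le1$ for small $c_0$. Since $\cosh x-1\le\sinh^2x$, we have $\psi(x)\le e^y$, and
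\[
\EE[S_i^2e^{x|S_i|}]\le2\psi''(x)\le2\,\frac ru\,\psi(x)(\cosh x+y)\le C\,\frac ru\,e^x .
\]
The exponent in Lemma~\ref{paths}(ii) is at most $2C_1n\eta^2\sum_{i=1}^k|\rho_i|=x\sum_{i=1}^k|S_i|$. By independence,
\[
\Delta^2\le C(n\eta^2)^{k+1}(e^x/p)^k .
\]
The right side is at most $C(s^2e^{3x}/p)^k$, which is less than one by \eqref{room}. Since $|\gamma|\ge\eta^{k+1}$, Lemma~\ref{reduction} gives
\[
\mathcal R\ge c\min\Big\{\eta^{k+1},\ \frac{\eta^{k+1}}{\sqrt m\Delta}\Big\}\ge c\min\Big\{\Big(\frac{xs_0}n\Big)^{\frac{k+1}2},\ \frac1{\sqrt N}\Big(\frac p{ne^x}\Big)^{\frac k2}\Big\}.
\]

(iii) This time the hidden directions are placed in $T$. For $1\le i\le k$, block $i$ has $r$ coordinates, and $v_i$ is uniform on $\{\pm r^{-1/2}\}^r$. Let $d=kr$ and
\[
\eta_0=\eta_k=\eta:=\tfrac12d^{-1/(2\tau)},\qquad\eta_1=\dots=\eta_{k-1}=1/(4\sqrt k).
\]
For $r\ge Cn$ these weights are admissible, and $n\eta^2\le1$. The exponent in Lemma~\ref{paths}(ii) is then at most $C+Cn\sum_{i=1}^k\rho_i^2$. Each $\rho_i$ is sub-Gaussian with variance proxy $1/r$, so $\EE[\rho_i^2e^{Cn\rho_i^2}]\le C/r$ when $r/n$ is large enough. Therefore
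\[
\Delta^2\le Cn\eta^4(n/r)^k<1,\qquad|\gamma|\ge c\eta^2 .
\]

Let the first covariate be block $0$, let $Y$ be block $k+1$, and let the other $p-1$ covariates be independent standard normal variables. Collect the blocks $1,\dots,k$ in $Z\in\RR^d\subset\ell_2$, and put $T=\eta Z$. To obtain laws in the model class, condition each Gaussian law, including $P_0$, on the event $\|Z\|_2\le2\sqrt d$. This event has probability at least $1-e^{-cd}$, and on it $\|T\|_2\le1$.

Conditioning changes only the law of $T$. Both $f^*(T)$ and $g_1(T)$ are linear in $Z$, with coefficient vectors of norm at most $2\eta$. Their RKHS norms are therefore at most $2$, and $g_j=0$ for $j\geq 2$. The vector $U$ is normal and independent of $T$. Its covariance matrix is diagonal with entries in $[1/2,1]$, and $\bbeta^*$ has at most one nonzero entry. So Assumptions A, B, C and E hold.

For Assumption~D, let $h=\langle w,\cdot\rangle$, and let $w_0$ consist of the first $d$ coordinates of $w$. For large $d$, the conditioned law satisfies $\|h(T)\|_{L_2}\ge\eta\|w_0\|_2/2$. Since $\eta^\tau\sqrt d\le1$,
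\[
\|h(T)\|_{L_\infty}\le2\eta\sqrt d\,\|w_0\|_2\le2\eta^{1-\tau}\|w_0\|_2\le4\|h(T)\|_{L_2}^{1-\tau}\|h\|_K^\tau .
\]

Finally, $L\le n$ gives $N\le ne^n$, so $Ne^{-cd}\le1/40$ when $r/n$ is large enough. An estimator that succeeds with probability $0.9$ under the conditioned laws thus succeeds with probability at least $7/8$ under the Gaussian laws, with $\phi$ extended arbitrarily outside the unit ball. Lemma~\ref{reduction} gives $\mathcal R\ge c\min\{\eta^2,(r/n)^{k/2}/\sqrt N\}$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{machines}]
(i) The condition on $m$ is equivalent to $s_0\log p/n=O(\sqrt{\log p/N})$. Both this condition and $ms_0^2\le p^{1-\varepsilon}$ imply $m=O(p)$, and hence $L\asymp\log p$. The upper bounds now follow from Theorem~\ref{upper} with $k=1$.

For the converse, apply Theorem~\ref{lower}(ii) with $k=1$ and $x=(\varepsilon/3)\log p$. The first entry of the minimum is of order $s_0\log p/n$. The second is at least $p^{\varepsilon/3}/\sqrt N$, which proves necessity. If $ms_0^2\le p^{1-\varepsilon}$, the second entry is also at least $p^{\varepsilon/3}s_0/n$. Together with Theorem~\ref{lower}(i), this gives the stated rate.

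(ii) The condition on $m$ gives $(\log n/n)^{1/\tau}\le N^{-1/2}$ and $L=O(\log n)$. Thus $sL\le\sqrt n$ for large $n$, and $B_k\le\mu(s\mu)^k=O(n^{-1/\tau})$. Since $\kappa=O(1)$, Theorem~\ref{upper} proves the first claim.

Next, let $m$ be polynomial in $n$. In Theorem~\ref{lower}(iii), take $r=\lceil n^{1+\varepsilon'}\rceil$ with an arbitrary $\varepsilon'>0$, and then a large fixed $k$. This gives
\begin{equation}\label{floor}
\mathcal R\ge n^{-1/\tau-o(1)}\qquad\text{for }K_{\rm lin}.
\end{equation}
If $m\asymp N^\gamma$ with $1-\tau/2<\gamma<1$, the right side exceeds $\sqrt{L/N}$ by a power of $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stairs}]
Take $k=j+1$ in Theorem~\ref{upper}. Up to factors $n^{o(1)}$, the three terms of \eqref{main} are $n^{-(j+2)/2}$, $n^{-1/\tau}$ and $n^{-(1+j+t)/2}$. This is the upper bound.

We match these terms in turn, again up to $n^{o(1)}$. The first matters only if $t>1$, which forces $\alpha>1$. In that case Theorem~\ref{lower}(ii), with $k=j+1$ and $x=1$, gives
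\[
\min\{n^{-(j+2)/2},\ n^{-(j+2+t-\alpha)/2}\}=n^{-(j+2)/2}.
\]
The second term is matched by \eqref{floor}, which is the only step that requires $K_{\rm lin}$. If $\alpha\le1$ or $j=0$, the third term is matched by Theorem~\ref{lower}(i). Otherwise Theorem~\ref{lower}(ii), with $k=j$ and $x=1$, gives $\min\{n^{-(j+1)/2},n^{-(1+j+t)/2}\}=n^{-(1+j+t)/2}$.
\end{proof}

\section{An Illustration}

Take the third-order Sobolev space on $[0,1]$, so that $\tau=1/6$, with $p=n^2$ and slowly growing sparsities. The table lists the exponent $\vartheta$ in the error $n^{-\vartheta+o(1)}$. The entries are computed from \eqref{old} and \eqref{exponent}; we have not run simulations.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Number of machines $m$ & $n^{1/2}$ & $n$ & $n^2$ & $n^3$ & $n^4$ & $n^5$\\
\midrule
Exponent in \eqref{old} & $3/4$ & $13/14$ & $13/14$ & $13/14$ & $13/14$ & $13/14$\\
Minimax exponent of averaging & $3/4$ & $1$ & $1$ & $3/2$ & $3/2$ & $2$\\
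An order $k$ that attains it & $1$ & $1$ & $1$ & $2$ & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions}

When $p$ is polynomially larger than $n$, averaging in the sparse PLM keeps the centralized rate for up to order $\sqrt{N/\log p}/s_0$ machines, whatever the bounded kernel, and for no more. Beyond this number, repeated debiasing trades bias for variance. For subpolynomial sparsity it does so with the best possible exponent.

Some questions remain open. If $s^*=s_{\max}=s$ grows polynomially, our upper and lower bounds for the $k$-th level of the bias differ by a factor $s^{(k-1)/2}$, up to logarithms, so they agree only at the first level. The term $n^{-1/\tau}$ is shown to be necessary in the worst case over kernels, and it may be improvable for a particular kernel. The lower bounds use Gaussian covariates and an unknown noise variance, which our assumptions allow; we have not proved them for bounded covariates. Finally, they concern averages of a common local rule, and do not restrict protocols in which the server does more than add the messages.

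\appendix
\section*{Appendix. Concentration Inequalities}

The first lemma is the moment form of Bernstein's inequality \citep[Theorems 2.10 and 2.3]{Boucheron2013}.

\begin{lem}\label{bernstein}
Let $Z_i$ be independent real random variables with $\sum_i\EE|Z_i|^r\le r!\,\sigma^2H^{r-2}$ for all integers $r\ge2$. Then, for $q\ge1$ and an absolute constant $C$,
\[
\Big\|\sum_i(Z_i-\EE Z_i)\Big\|_{L_q}\le C(\sigma\sqrt q+Hq).
\]
\end{lem}

The second is a case of Lemma~1 of \citet{Oliveira2010}, in the Hilbert space form noted there.

\begin{lem}\label{oliveira}
Let $Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\|Z_1\|\le H$ almost surely and $\|\EE[Z_1\otimes Z_1]\|_{\rm op}\le1$. Then, for an absolute constant $c>0$,
\[
\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nZ_i\otimes Z_i-\EE[Z_1\otimes Z_1]\Big\|_{\rm op}\ge\frac12\Big)\le4n^2e^{-cn/H^2}.
\]
\end{lem}

\end{document}
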